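# Sabotage and Bridge Capture Hybrid Logic on Reflexive or Irreflexive Frames with a State of Bounded Out-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relation-changing modal logics have operators that delete, add or swap edges while a formula is evaluated. Each of the six standard operators is known to yield a proper fragment of the hybrid logic $\mathcal{HL}(\mathsf E,\downarrow)$, which is as expressive as first-order logic. We translate in the opposite direction. For every $d$, deletion and addition together express all of $\mathcal{HL}(\mathsf E,\downarrow)$ on the irreflexive frames in which some state has at most $d$ successors, or at most $d$ non-successors, among the other states. The same holds for reflexive frames. Neither the condition on degrees nor the condition on loops can be omitted. On a class of irreflexive frames closed under deleting edges, the six operators together capture $\mathcal{HL}(\mathsf E,\downarrow)$ exactly when the minimum out-degree is bounded.

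## 1 Introduction

A modal formula inspects a graph from the inside, one state at a time, and keeps no record of where it has been. There are two well-studied ways of letting it leave a trace. Hybrid logics [1, 10] attach names to states with the binder $\downarrow$. Together with the global modality $\mathsf E$, the binder gives the full power of first-order logic. Relation-changing logics act on the edges instead.

The best known relation-changing operator is van Benthem's *sabotage* [8], which deletes an edge. Areces, Fervari and Hoffmann [2, 3] studied it alongside *bridge*, which adds an edge, and *swap*, which reverses one. Each comes in a local and a global version. Areces, Fervari, Hoffmann and Martel [4] translated the six resulting logics into $\mathcal{HL}(\mathsf E,\downarrow)$. They also asked whether one can translate back, and proved that this is impossible for each operator taken separately.

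The journal version [5] encodes memory logics into relation-changing logics, preserving satisfiability. Aucher, van Benthem and Grossi [7] characterized global sabotage logic inside first-order logic by invariance under a suitable bisimulation. Languages with both nominals and relation-changing operators are axiomatized in [9, 12], and strategic logics of edge deletion and addition are compared with CTL in [11]. We know of no earlier equivalence-preserving translation of $\mathcal{HL}(\mathsf E,\downarrow)$ into a combination of the six operators over a substantial class of frames.

In this article, we combine the operators and ask when the inclusion of [4] becomes an equality. Call a state *$d$-extreme* if at most $d$ of the other states are its successors, or at most $d$ of them are not. Call a class of frames *uniform* if its members are all reflexive or all irreflexive. We prove the following.

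- For every $d$, sabotage and bridge together express all of $\mathcal{HL}(\mathsf E,\downarrow)$ on any uniform class whose frames have a $d$-extreme state (Theorem 3). One such state suffices. It need not be reachable, and the other states may have infinite degree.
- On any uniform class, a hybrid formula without propositional symbols is expressible with the six operators exactly when, for some $d$, it is constant on the frames with no $d$-extreme state (Theorem 4).
- On a uniform class closed under deleting edges other than loops, the six operators capture $\mathcal{HL}(\mathsf E,\downarrow)$ exactly when the minimum out-degree is bounded (Theorem 5).

We also extend the translation into $\mathcal{HL}(\mathsf E,\downarrow)$ and the strictness theorem of [4] to the logic with all six operators. The translation has quadratic size, whereas the translation of swap in [4] can grow exponentially.

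The main construction marks a state by adding or removing its loop, and arranges the marked states in a stack. The extreme state is used to read the marks. Two ideas come from earlier work. Deleting edges to count successors and to recognize small cycles is familiar from sabotage logic [7, 14]. That a stack of states can replace the binder is known from memory logics [6], where the stack is part of the semantics. Here it has to be built from the very relation that the formula describes.

Sections 2 and 3 present the logics and the translation to hybrid logic. Section 4 translates back with the help of a test for loops, and Section 5 eliminates that test. Section 6 gives examples and consequences, Section 7 proves the matching negative results, and Section 8 lists what remains open.

## 2 Relation-Changing Modal Logics

We use the operators of [3, 4], and allow them to occur in the same formula.

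**Definition 1 (Syntax).** The formulas of $\mathcal{RC}$ are given by
$$\varphi ::= \bot \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Diamond\varphi \mid \blacklozenge\varphi,$$
where $p$ is a propositional symbol and $\blacklozenge\in\{\langle\mathsf{sb}\rangle,\langle\mathsf{br}\rangle,\langle\mathsf{sw}\rangle,\langle\mathsf{gsb}\rangle,\langle\mathsf{gbr}\rangle,\langle\mathsf{gsw}\rangle\}$. We write $\mathcal{SB}$ for the fragment without $\langle\mathsf{sw}\rangle$ and $\langle\mathsf{gsw}\rangle$. Boxes are the duals of diamonds, and modal depth counts all modalities. A formula without modalities is *Boolean*.

**Definition 2 (Semantics).** A model $\mathcal M=\langle W,R,V\rangle$ consists of a frame $\langle W,R\rangle$ and a valuation $V$. Each modality selects a pair $(u,v)$ and updates the relation as follows.

| Modality | Condition | New relation |
|---|---|---|
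| $\Diamond$ | $(u,v)\in R$ | $R$ |
| $\langle\mathsf{sb}\rangle,\langle\mathsf{gsb}\rangle$ | $(u,v)\in R$ | $R\setminus\{(u,v)\}$ |
| $\langle\mathsf{br}\rangle,\langle\mathsf{gbr}\rangle$ | $(u,v)\notin R$ | $R\cup\{(u,v)\}$ |
| $\langle\mathsf{sw}\rangle,\langle\mathsf{gsw}\rangle$ | $(u,v)\in R$ | $(R\setminus\{(u,v)\})\cup\{(v,u)\}$ |

For a *local* modality $O\in\{\Diamond,\langle\mathsf{sb}\rangle,\langle\mathsf{br}\rangle,\langle\mathsf{sw}\rangle\}$, we have $\mathcal M,w\models O\varphi$ iff some pair $(w,v)$ meets the condition and $\varphi$ holds at $v$ after the update. For the three *global* modalities, $\mathcal M,w\models O\varphi$ iff some pair $(u,v)$ meets the condition and $\varphi$ holds at $w$ after the update. The remaining clauses are standard.

The *status* of a pair is whether it is an edge. To *flip* $(u,v)$ is to change its status, and $\mathcal M^{uv}$ is the resulting model. We abbreviate
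$$\langle\mathsf{fl}\rangle\theta=\langle\mathsf{sb}\rangle\theta\vee\langle\mathsf{br}\rangle\theta,\qquad \langle\mathsf{gfl}\rangle\theta=\langle\mathsf{gsb}\rangle\theta\vee\langle\mathsf{gbr}\rangle\theta,$$
$$\mathsf{dist}_j(\theta)=\langle\mathsf{gfl}\rangle^j\theta\wedge\bigwedge_{i<j}\neg\langle\mathsf{gfl}\rangle^i\theta.$$
Thus $\langle\mathsf{fl}\rangle$ moves from $u$ to any state $v$, possibly $u$ itself, and flips $(u,v)$. The formula $\mathsf{dist}_j(\theta)$ says that $j$ is the least number of flips that make $\theta$ true at the current state.

**Definition 3 (Extreme states).** A pair $(u,v)$ is *proper* if $u\ne v$. Proper successors, non-successors and predecessors are understood accordingly. Let $\mathrm{out}(u)$ and $\mathrm{co}(u)$ be the numbers of proper successors and proper non-successors of $u$. The state $u$ is *$d$-extreme* if $\mathrm{out}(u)\le d$ or $\mathrm{co}(u)\le d$. A frame with no such state is *$d$-balanced*.

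We treat reflexive and irreflexive models together by letting a Boolean formula say where the loops should be.

**Definition 4 (Marked states).** Fix a Boolean formula $\ell$. A state $u$ is *marked* in $\mathcal M$ if exactly one of $(u,u)\in R$ and $\mathcal M,u\models\ell$ holds. A model without marked states is *$\ell$-clean*.

The $\bot$-clean models are the irreflexive ones, and the $\top$-clean models are the reflexive ones. Flipping $(u,u)$ changes whether $u$ is marked, and no other flip does.

## 3 Translation to Hybrid Logic

The logic $\mathcal{HL}(\mathsf E,\downarrow)$ adds three constructs to the basic modal language. A nominal $n$ is an atom true at exactly one state. The formula $\mathsf E\varphi$ says that $\varphi$ holds at some state. The formula ${\downarrow}n.\varphi$ says that $\varphi$ holds once $n$ is made to name the current state. We write $n{:}\varphi$ for $\mathsf E(n\wedge\varphi)$.

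When comparing logics, we consider hybrid formulas whose nominals are all bound. These have the same expressive power as first-order formulas with one free variable, equality, $R$, and a unary predicate for each propositional symbol. The translations in both directions take polynomial time [1, 10].

Two formulas are *equivalent over* a class $\mathcal C$ of frames if they agree at every state of every model based on a frame in $\mathcal C$. We write $\mathcal L\equiv_{\mathcal C}\mathcal L'$ if each formula of either logic is equivalent over $\mathcal C$ to a formula of the other.

As in [4], we name the pairs that have been modified. Keeping them in chronological order lets us handle all the operators at once.

**Definition 5 (Relation-Changing to Hybrid Logic).** A *history* $H$ is a list of entries $+xy$ or $-xy$, where $x,y$ are nominals. Put
$$\begin{aligned}
\mathsf{edge}_\varepsilon(n,m)&=n{:}\Diamond m,\\
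\mathsf{edge}_{H,+xy}(n,m)&=(n{:}x\wedge m{:}y)\vee\mathsf{edge}_H(n,m),\\
\mathsf{edge}_{H,-xy}(n,m)&=\neg(n{:}x\wedge m{:}y)\wedge\mathsf{edge}_H(n,m).
\end{aligned}$$
The translation $(\cdot)_H$ fixes atoms and commutes with the Boolean connectives. With $k,n,m$ fresh,
$$\begin{aligned}
(O\varphi)_H&={\downarrow}n.\mathsf E{\downarrow}m.(\gamma\wedge(\varphi)_{H'})&&\text{for local }O,\\
(O\varphi)_H&={\downarrow}k.\mathsf E{\downarrow}n.\mathsf E{\downarrow}m.(\gamma\wedge k{:}(\varphi)_{H'})&&\text{for global }O.
\end{aligned}$$
Here $\gamma$ is $\neg\mathsf{edge}_H(n,m)$ for bridge and $\mathsf{edge}_H(n,m)$ otherwise. The history $H'$ is $H$ for $\Diamond$. It is $H$ followed by $-nm$ for sabotage, by $+nm$ for bridge, and by $-nm,+mn$ for swap.

**Theorem 1.** *Every $\varphi\in\mathcal{RC}$ is equivalent on all models to $(\varphi)_\varepsilon$, which has $O(|\varphi|^2)$ symbols.*

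*Proof.* Let $\mathcal M_H$ be obtained from $\mathcal M$ by performing, in order, the additions and deletions listed in $H$. By induction on $H$, the formula $\mathsf{edge}_H(n,m)$ holds in $\mathcal M$ iff $n,m$ name an edge of $\mathcal M_H$. Binding fresh nominals does not change $\mathcal M_H$, so the modal clauses restate Definition 2. Induction on $\varphi$ gives $\mathcal M_H,w\models\varphi$ iff $\mathcal M,w\models(\varphi)_H$. Each subformula occurrence is translated once, with a history of length at most $2|\varphi|$. ∎

## 4 Translation from Hybrid Logic

Fix $\ell$. In this section we extend $\mathcal{SB}$ with a constant $\mathsf{mk}$, true at the states that are marked in the current model.

Marks let us remember a set of states, but first-order logic needs a tuple. We encode the order of the tuple by overwriting edges between its members. Before an edge is overwritten, the formula reads its status and continues in a disjunct that records the answer. The delicate point is that a global modality may act anywhere, so each update must be checked afterwards.

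**Definition 6 (Stacks).** A tuple $\bar a=(a_1,\dots,a_k)$ of distinct states, with $k\geq1$, is a *stack* in a model if

- its members are exactly the marked states,
- $(a_i,a_{i+1})$ is an edge for every $i<k$, and
- $(a_j,a_i)$ is not an edge whenever $i<j$.

Other forward edges are allowed. The position of a state in the stack is determined by the longest path from it through marked states. We use these abbreviations:
$$\begin{aligned}
\mathsf{only}&=\mathsf{mk}\wedge[\mathsf{fl}]\neg\mathsf{mk}, &
\mathsf{cnt}_k&=\mathsf{dist}_k(\neg\mathsf{mk}\wedge\langle\mathsf{gfl}\rangle\mathsf{only}),\\
\langle\mathsf{del}_k\rangle\theta&=\langle\mathsf{gsb}\rangle(\mathsf{cnt}_k\wedge\theta), &
\langle\mathsf{add}_k\rangle\theta&=\langle\mathsf{gbr}\rangle(\mathsf{cnt}_k\wedge\theta),\\
\mathsf{path}_0&=\mathsf{mk}, &
\mathsf{path}_{j+1}&=\mathsf{mk}\wedge\langle\mathsf{sb}\rangle\mathsf{path}_j,\\
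\langle\mathsf{mark}\rangle\theta&=\langle\mathsf{gfl}\rangle(\mathsf{mk}\wedge\theta), &
\mathsf{name}^k_i&=\mathsf{path}_{k-i}\wedge\neg\mathsf{path}_{k-i+1}.
\end{aligned}$$

**Lemma 1.** *In every model $\mathcal N$:*

1. *$\mathsf{cnt}_k$ holds iff exactly $k$ states are marked.*
2. *If $u$ is unmarked, then $\mathcal N,u\models\langle\mathsf{mark}\rangle\theta$ iff $\mathcal N^{uu},u\models\theta$.*
3. *If exactly $k$ states are marked, then $\langle\mathsf{del}_k\rangle$ and $\langle\mathsf{add}_k\rangle$ act as $\langle\mathsf{gsb}\rangle$ and $\langle\mathsf{gbr}\rangle$ restricted to proper pairs.*
4. *If $(a_1,\dots,a_k)$ is a stack, then $\mathsf{name}^k_i$ holds at $a_i$ and nowhere else.*

*Proof.* A move by $\langle\mathsf{fl}\rangle$ from a marked state to itself removes its mark. A move to another state changes no marks. Hence $\mathsf{only}$ says that the current state is the only marked one, and $\neg\mathsf{mk}\wedge\langle\mathsf{gfl}\rangle\mathsf{only}$ says that no state is marked. Removing $k$ marks takes $k$ flips, which proves (1).

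Item (2) holds because only the flip of $(u,u)$ marks $u$. Item (3) holds because a flip preserves a finite number of marks iff the pair is proper.

For (4), each $\mathsf{path}_j$ is false at unmarked states. A $\langle\mathsf{sb}\rangle$-step that starts and ends at marked states cannot use a loop. It therefore preserves the marks and goes from some $a_i$ to a later member of the stack. So at most $k-i$ such steps can be taken from $a_i$, and the edges $(a_i,a_{i+1}),\dots,(a_{k-1},a_k)$ attain this bound. ∎

Fix a finite set $P$ of propositional symbols. A *$k$-type* $\tau$ declares $x_1,\dots,x_k$ distinct and assigns truth values to the atoms $R(x_i,x_j)$ and $p(x_i)$, for $p\in P$. Write $\tau_{i,j}\in\{\top,\bot\}$ for the value of $R(x_i,x_j)$. Let $\mathsf{loc}(\tau)$ be the conjunction of $\ell\leftrightarrow\tau_{k,k}$ with the literals over $P$ that $\tau$ assigns to its last variable $x_k$.

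**Definition 7 (Pushing a state).** Let $\sigma$ be a $(k+1)$-type, with $k\ge1$. Let $r$ be the number of $i\le k$ with $\sigma_{k+1,i}=\top$. Let $\langle\mathsf{go}\rangle$ be $\Diamond$ if $\sigma_{k,k+1}=\top$, and $\langle\mathsf{br}\rangle$ otherwise. Put
$$\mathsf{from}^k_i=\langle\mathsf{add}_k\rangle\Big(\Diamond\mathsf{name}^k_i\wedge\langle\mathsf{mark}\rangle\langle\mathsf{sb}\rangle\big(\mathsf{mk}\wedge\Diamond\mathsf{name}^{k+1}_{k+1}\big)\Big),$$
$$\begin{aligned}
\mathsf{push}_\sigma(\theta)=\langle\mathsf{go}\rangle\Big(&\neg\mathsf{mk}\wedge\mathsf{cnt}_k\wedge\mathsf{loc}(\sigma)\wedge\bigwedge_{i\le k}(\Diamond\mathsf{name}^k_i\leftrightarrow\sigma_{k+1,i})\\
&\wedge\langle\mathsf{del}_k\rangle^r\big(\neg\Diamond\mathsf{mk}\wedge\bigwedge_{i<k}(\mathsf{from}^k_i\leftrightarrow\sigma_{i,k+1})\wedge\langle\mathsf{mark}\rangle\theta\big)\Big).
\end{aligned}$$

Let $\mathcal M$ be $\ell$-clean. A model $\mathcal N$ with the same states and valuation *stores* $\bar a$ if $\bar a$ is a stack in $\mathcal N$, and $\mathcal N$ agrees with $\mathcal M$ on every pair that has a component outside $\bar a$. For $b\notin\bar a$, obtain $\mathcal N_b$ from $\mathcal N$ by making $(a_k,b)$ an edge, deleting all edges from $b$ to $\bar a$, and flipping $(b,b)$. If $\mathcal N$ stores $\bar a$, then $\mathcal N_b$ stores $\bar ab$.

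**Lemma 2.** *Suppose that $\mathcal N$ stores $\bar a=(a_1,\dots,a_k)$ and that the $(k+1)$-type $\sigma$ extends the type of $\bar a$ in $\mathcal M$. Then $\mathcal N,a_k\models\mathsf{push}_\sigma(\theta)$ iff there is $b\notin\bar a$ such that $\bar ab$ has type $\sigma$ in $\mathcal M$ and $\mathcal N_b,b\models\theta$.*

*Proof.* We follow the formula from the outside in. The modality $\langle\mathsf{go}\rangle$ leads to a state $b$. The conjunct $\mathsf{cnt}_k$ excludes the addition of a loop, and $\neg\mathsf{mk}$ then says that $b\notin\bar a$. So the admissible moves are exactly those to states $b\notin\bar a$ for which $(a_k,b)$ has status $\sigma_{k,k+1}$ in $\mathcal M$. After the move, $(a_k,b)$ is an edge and nothing else has changed.

Since $\mathcal M$ is $\ell$-clean, $\mathsf{loc}(\sigma)$ checks the propositional symbols and the loop of $b$ in $\mathcal M$. By Lemma 1(4), the next conjunction checks the pairs $(b,a_i)$. If these checks succeed, $b$ has exactly $r$ marked successors.

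The $r$ deletions preserve the marks. Hence $\neg\Diamond\mathsf{mk}$ holds after them iff they delete precisely the edges from $b$ to $\bar a$. Call the resulting model $\mathcal K$. Then $\bar a$ is a stack in $\mathcal K$ and $\mathcal K^{bb}=\mathcal N_b$. So $\langle\mathsf{mark}\rangle\theta$ says that $\mathcal N_b,b\models\theta$.

It remains to show, for $i<k$, that $\mathcal K,b\models\mathsf{from}^k_i$ iff $(a_i,b)$ is an edge of $\mathcal M$. In $\mathcal K$ the state $b$ has no marked successor. A proper addition that makes $\Diamond\mathsf{name}^k_i$ true must therefore add some $(b,a_j)$. This leaves the stack intact, so it works exactly when $j=i$. Next $b$ is marked. The only $\langle\mathsf{sb}\rangle$-step from $b$ that ends at a marked state deletes $(b,a_i)$ again, and it leads to $a_i$ in $\mathcal N_b$. There $\Diamond\mathsf{name}^{k+1}_{k+1}$ says that $(a_i,b)$ is an edge. As $i<k$, this pair has the same status in $\mathcal N_b$ and in $\mathcal M$. ∎

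A quantifier can now either reuse a state of the stack or push a new one.

**Definition 8 (First-Order Logic to Sabotage and Bridge with Marks).** Let $\tau$ be a $k$-type. Let $\alpha$ be a first-order formula over $P$ with free variables among $x_1,\dots,x_k$, whose bound variables are not among $x_1,x_2,\dots$. For atomic $\alpha$, including equalities, $\alpha^\tau$ is the truth value given by $\tau$. The translation commutes with the Boolean connectives, and
$$(\exists y\,\beta)^\tau=\bigvee_{i\le k}(\beta[x_i/y])^\tau\ \vee\ \bigvee_{\sigma}\mathsf{push}_\sigma\big((\beta[x_{k+1}/y])^\sigma\big),$$
where $\sigma$ ranges over the $(k+1)$-types extending $\tau$. For $\alpha(x_1)$, put
$$T(\alpha)=\bigvee_{\tau\text{ a 1-type}}\big(\mathsf{loc}(\tau)\wedge\langle\mathsf{mark}\rangle\alpha^\tau\big).$$

**Theorem 2.** *If $\mathcal M$ is $\ell$-clean, then $\mathcal M\models\alpha[w]$ iff $\mathcal M,w\models T(\alpha)$.*

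*Proof.* We show by induction on the length of $\alpha$ that, whenever $\mathcal N$ stores $\bar a$ and $\tau$ is the type of $\bar a$ in $\mathcal M$,
$$\mathcal M\models\alpha[\bar a]\quad\text{iff}\quad\mathcal N,a_k\models\alpha^\tau.$$
The atomic and Boolean cases are immediate. A witness for $\exists y\,\beta$ is either some $a_i$ or a state $b\notin\bar a$. The first disjunction covers the former case, by the inductive hypothesis. The second covers the latter, by Lemma 2 and the inductive hypothesis for $\mathcal N_b$.

Finally, $\mathsf{loc}(\tau)$ holds at $w$ for exactly one 1-type, namely that of $w$, and $\mathcal M^{ww}$ stores $(w)$. ∎

The constant $\mathsf{mk}$ is equivalent to $({\downarrow}n.\Diamond n)\leftrightarrow\neg\ell$. So on $\ell$-clean models, with no assumption on degrees, a test for loops is all that $\mathcal{SB}$ lacks.

## 5 Detecting Loops

We now define the loop test in $\mathcal{SB}$. A test is free to damage the model, because the updates made in one conjunct are not seen by the others. The tests of this section use neither $\mathsf{mk}$ nor $\Diamond$. This will allow us to pass to the complement of the relation.

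At a state with few successors, we can count them and look for a loop directly. Put $\mathsf{refl}_{-1}=\bot$ and, for $j\ge0$,
$$\begin{aligned}
\mathsf{deg}_j&=\mathsf{dist}_j([\mathsf{sb}]\bot),\\
\mathsf{solo}&=\mathsf{deg}_1\wedge\langle\mathsf{sb}\rangle\mathsf{deg}_0\wedge[\mathsf{gbr}](\mathsf{deg}_1\to\langle\mathsf{sb}\rangle\mathsf{deg}_0),\\
\mathsf{refl}_j&=\mathsf{deg}_{j+1}\wedge\langle\mathsf{gsb}\rangle^j\mathsf{solo},\\
\mathsf{irr}_j&=\mathsf{deg}_j\wedge\neg\mathsf{refl}_{j-1}.
\end{aligned}$$

**Lemma 3.** *In every model, $\mathsf{refl}_j$ holds at $u$ iff $\mathrm{out}(u)=j$ and $u$ has a loop. Likewise, $\mathsf{irr}_j$ holds at $u$ iff $\mathrm{out}(u)=j$ and $u$ has no loop.*

*Proof.* The formula $\mathsf{deg}_j$ says that $u$ has exactly $j$ successors, counting $u$ itself if it has a loop. It suffices to show that $\mathsf{solo}$ holds iff $u$ is its own unique successor.

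Suppose it is. Deleting the loop leaves $u$ without successors, and this stays true after any addition that preserves $\mathsf{deg}_1$. Suppose instead that the unique successor is $v\ne u$. The second conjunct forces $v$ to have no successors, and then adding $(v,v)$ refutes the third. ∎

Consequently,
$$\mathsf{big}_j=\bigwedge_{i<j}\neg(\mathsf{refl}_i\vee\mathsf{irr}_i)\qquad\text{and}\qquad\mathsf{marked}_j=(\mathsf{refl}_j\wedge\neg\ell)\vee(\mathsf{irr}_j\wedge\ell)$$
say, respectively, that $\mathrm{out}(u)\ge j$, and that $u$ is marked with $\mathrm{out}(u)=j$.

If $u$ has many successors, we let another state point to it. We then follow an edge from $u$ and ask whether we are still being pointed to.

**Definition 9 (Beacons).** A *beacon* is a marked state with at most one proper successor. Beacons are defined by $\mathsf{bc}=\mathsf{marked}_0\vee\mathsf{marked}_1$. Put
$$\begin{aligned}
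\mathsf{uniq}={}&\langle\mathsf{fl}\rangle(\mathsf{marked}_1\wedge[\mathsf{fl}]\neg\mathsf{bc}),\\
\mathsf{echo}={}&\langle\mathsf{sb}\rangle\big(\mathsf{bc}\wedge\langle\mathsf{sb}\rangle(\mathsf{big}_2\wedge\langle\mathsf{br}\rangle\mathsf{bc})\big)\ \vee\ \langle\mathsf{br}\rangle\big(\mathsf{bc}\wedge\langle\mathsf{sb}\rangle(\mathsf{big}_2\wedge\langle\mathsf{sb}\rangle\mathsf{bc})\big),\\
\mathsf{held}={}&\mathsf{big}_4\wedge\mathsf{uniq}\wedge\mathsf{echo}\wedge[\mathsf{gfl}](\mathsf{uniq}\to\mathsf{echo}).
\end{aligned}$$

The formula $\mathsf{echo}$ flips the pair from the current state to the beacon, and checks whether the change can be seen from the beacon's successor.

**Lemma 4.** *In every model, $\mathsf{held}$ is true at $u$ iff $\mathrm{out}(u)\ge4$, there is exactly one beacon, and $u$ is a proper successor of it.*

*Proof.* Only a flip of a pair that starts at a state can change whether that state is a beacon. We first compute $\mathsf{uniq}$ and $\mathsf{echo}$ at a state $u$ with $\mathrm{out}(u)\ge3$. Such a state is not a beacon, even after one flip. So a move from $u$ does not change the set of beacons.

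At a beacon, $[\mathsf{fl}]\neg\mathsf{bc}$ says that there is no other beacon. Hence $\mathsf{uniq}$ holds at $u$ iff there is exactly one beacon $z$, and $z$ has exactly one proper successor $x$.

Assume this, and consider $\mathsf{echo}$. Its first step must go to $z$, flipping $(u,z)$. Its second step must go to $x$, since $z$ fails $\mathsf{big}_2$, and it leaves $z$ the only beacon. If $x$ satisfies $\mathsf{big}_2$, flipping its loop does not make it a beacon, so the third step must go to $z$. The first and third steps have to find opposite statuses. We conclude:

- If $x=u$, then $\mathsf{echo}$ holds.
- If $x\ne u$, then $\mathsf{echo}$ holds iff $\mathrm{out}(x)\ge2$ and exactly one of $(u,z)$ and $(x,z)$ is an edge.

Now assume $\mathsf{big}_4\wedge\mathsf{uniq}$ at $u$, with $z$ and $x$ as above. After any flip we have $\mathrm{out}(u)\ge3$, so the preceding analysis still applies. A flip of a pair that starts at $z$ falsifies $\mathsf{uniq}$. Any other flip leaves $z$ a beacon with proper successor $x$. So a flip that preserves $\mathsf{uniq}$ preserves both $z$ and $x$.

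If $x=u$, it follows that $\mathsf{held}$ is true. If $x\ne u$ and $\mathsf{echo}$ is true, then flipping $(u,z)$ preserves $\mathsf{uniq}$ and falsifies $\mathsf{echo}$. So $\mathsf{held}$ is false whenever $x\neq u$. ∎

A beacon must be set up without touching the loop that we want to test. We ensure this by using as few flips as possible.

**Lemma 5.** *For all $d,m$ there are formulas $\mathsf{ext}_d$ and $\mathsf{loop}_{d,m}$ of $\mathcal{SB}$ such that:*

1. *In every model, $\mathsf{ext}_d$ holds iff there is a $d$-extreme state.*
2. *In every model with a $d$-extreme state and at most $m$ marked states, $\mathsf{loop}_{d,m}$ holds exactly at the states with a loop.*

*Proof.* Consider a model with at most $m$ marked states, and suppose first that some state $h$ has $\mathrm{out}(h)\le d$. With $D=\max(d,3)$, put
$$\lambda_\ell=\bigvee_{j\le D}\mathsf{refl}_j\ \vee\ \Big(\mathsf{big}_{D+1}\wedge\bigvee_{j\le d+m+2}\big(\mathsf{dist}_j(\mathsf{held})\wedge\langle\mathsf{gfl}\rangle^j(\mathsf{held}\wedge\langle\mathsf{sb}\rangle\mathsf{held})\big)\Big).$$
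We claim that $\lambda_\ell$ holds at $u$ iff $u$ has a loop. For $\mathrm{out}(u)\le D$ this is Lemma 3.

Let $\mathrm{out}(u)>D$, so that $u\ne h$. At most $d+1$ flips make $u$ the only proper successor of $h$. At most one more marks $h$, and at most $m$ more unmark all states other than $h$ and $u$. By Lemma 4, $\mathsf{held}$ is then true at $u$. So the least number $j$ of flips that make $\mathsf{held}$ true at $u$ is at most $d+m+2$.

By Lemma 4, the truth of $\mathsf{held}$ at $u$ does not depend on the status of $(u,u)$. Hence no successful sequence of $j$ flips contains $(u,u)$, as that flip could be omitted. After such a sequence, deleting an edge that starts at $u$ changes neither the beacon nor its proper successor. Therefore $\langle\mathsf{sb}\rangle\mathsf{held}$ holds iff some edge leads from $u$ to $u$. This proves the claim.

For a $\Diamond$-free formula $\theta$ of $\mathcal{SB}$, obtain $\theta^c$ by exchanging $\mathsf{sb}$ with $\mathsf{br}$ and $\mathsf{gsb}$ with $\mathsf{gbr}$. Let $\mathcal N^c$ be $\mathcal N$ with the complementary relation. By induction, $\mathcal N,u\models\theta^c$ iff $\mathcal N^c,u\models\theta$. Complementation exchanges $\mathrm{out}$ and $\mathrm{co}$. Moreover, the states marked in $\mathcal N$ with respect to $\ell$ are those marked in $\mathcal N^c$ with respect to $\neg\ell$. So if some state $h$ has $\mathrm{co}(h)\le d$, then $\neg(\lambda_{\neg\ell})^c$ tests for a loop.

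Finally, $\mathsf{low}=\langle\mathsf{fl}\rangle\neg\mathsf{big}_{d+1}$ says, in any model, that some state $v$ has $\mathrm{out}(v)\le d$. Indeed, a move to $v$ never changes $\mathrm{out}(v)$. We can therefore take
$$\mathsf{ext}_d=\mathsf{low}\vee\mathsf{low}^c,\qquad\mathsf{loop}_{d,m}=(\mathsf{low}\wedge\lambda_\ell)\vee\big(\neg\mathsf{low}\wedge\neg(\lambda_{\neg\ell})^c\big).\qquad∎$$

We can now prove the main result.

**Theorem 3.** *Let $d\ge0$ and let $\ell$ be a Boolean formula. For every $\varphi\in\mathcal{HL}(\mathsf E,\downarrow)$ there is $\mathsf{Tr}(\varphi)\in\mathcal{SB}$ such that*
$$\mathcal M,w\models\varphi\quad\text{iff}\quad\mathcal M,w\models\mathsf{Tr}(\varphi)$$
*for every $\ell$-clean model $\mathcal M$ with a $d$-extreme state and every state $w$. The formula $\mathsf{Tr}(\varphi)$ uses only the propositional symbols of $\varphi$ and $\ell$, and is computable in time $2^{(|\varphi|+|\ell|+d)^{O(1)}}$.*

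*In particular, if $\mathcal C$ is a uniform class whose frames all have a $d$-extreme state, then $\mathcal{SB}\equiv_{\mathcal C}\mathcal{RC}\equiv_{\mathcal C}\mathcal{HL}(\mathsf E,\downarrow)$.*

*Proof.* Let $\alpha(x_1)$ be the first-order translation of $\varphi$, let $P$ be its set of propositional symbols, and let $n$ be the modal depth of $T(\alpha)$. When $T(\alpha)$ is evaluated in $\mathcal M$, each occurrence of $\mathsf{mk}$ is evaluated in a model obtained by at most $n$ flips. Such a model has at most $n$ marked states and a $(d+n)$-extreme state. By Lemma 5, replacing $\mathsf{mk}$ throughout by $\mathsf{loop}_{d+n,n}\leftrightarrow\neg\ell$ preserves the truth value. Let $\mathsf{Tr}(\varphi)$ be the result, and apply Theorem 2.

Each quantifier of $\alpha$ contributes $O(|\alpha|)$ to the modal depth, so $n=O(|\alpha|^2)$. If the disjunctions over types are written as balanced binary trees, the syntax tree of $\mathsf{Tr}(\varphi)$ has polynomial height. This gives the time bound. The last assertion follows by taking $\ell=\top$ or $\ell=\bot$ and using Theorem 1. ∎

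No such translation runs in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. Consider the model with two states, no edges and the empty valuation. Truth of $\mathcal{RC}$-formulas in it can be computed bottom-up in polynomial time, since there are only sixteen relations on two states. Truth of hybrid formulas in it is PSPACE-hard, since $\mathsf E{\downarrow}n$ simulates a Boolean quantifier.

## 6 Examples and Consequences

Theorem 3 gives $\mathcal{SB}$ the full power of first-order logic on each of the following classes:

- finite acyclic frames, and more generally converse well-founded frames, since they have a state without successors ($d=0$);
- rooted preorders, including frames with the universal relation ($d=0$);
- rooted strict partial orders, including $(\mathbb N,<)$ and rooted irreflexive transitive trees ($d=0$);
- irreflexive frames of out-degree at most $d$;
- finite irreflexive frames whose underlying graph is planar ($d=5$).

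The two pairs of models used for the strictness theorem of [4] belong to the first two classes. So the gap found there comes from using one operator at a time.

Results about first-order logic now transfer to relation-changing logics.

**Corollary 1.** *Let $\mathcal C$ be a uniform class whose frames all have a $d$-extreme state, for a fixed $d$.*

1. *Satisfiability over $\mathcal C$ is decidable for $\mathcal{SB}$ iff it is decidable for $\mathcal{HL}(\mathsf E,\downarrow)$.*
2. *If $\mathcal C$ is first-order axiomatizable, every implication of $\mathcal{RC}$ valid over $\mathcal C$ has an interpolant over $\mathcal C$ in $\mathcal{SB}$ that uses only the shared propositional symbols.*

*Proof.* Item (1) follows from Theorems 1 and 3. For (2), translate the implication to first-order logic. By compactness, finitely many axioms of $\mathcal C$ suffice to prove it, and they contain no unary predicates. Add them to the antecedent, apply Craig's interpolation theorem for first-order logic (see [13]), and translate the interpolant back by Theorem 3. ∎

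First-order satisfiability over finite strict linear orders with unary predicates is not decidable in elementary time [15]. Our translation takes exponential time, so the same lower bound holds for $\mathcal{SB}$ over these orders.

## 7 Comparing Expressive Power

We now ask how far the hypotheses of Theorem 3 are needed. We begin with frames that have no extreme state. The *empty valuation* makes all propositional symbols false everywhere.

**Lemma 6.** *Under the empty valuation, a formula of $\mathcal{RC}$ of modal depth at most $d$ has the same truth value at all states of all $d$-balanced frames.*

*Proof.* We show by induction on the formula, for all $d$ at once, that erasing its modalities preserves its truth value. Only the case $O\psi$ needs an argument, and there $d\ge1$. In a $d$-balanced frame, every modality has an available move at every state. Each update changes $\mathrm{out}(u)$ and $\mathrm{co}(u)$ by at most one for every $u$, so it produces a $(d-1)$-balanced frame. By the inductive hypothesis, $\psi$ has the value of its erasure after every move. Hence so does $O\psi$. ∎

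Call a hybrid formula *letter-free* if it has no propositional symbols. Such formulas express exactly the first-order properties of pointed frames. On uniform classes, Lemma 6 is the only obstacle to translating them.

**Theorem 4.** *Let $\mathcal C$ be a uniform class and let $\varphi\in\mathcal{HL}(\mathsf E,\downarrow)$ be letter-free. The following are equivalent.*

1. *$\varphi$ is equivalent over $\mathcal C$ to a formula of $\mathcal{SB}$.*
2. *$\varphi$ is equivalent over $\mathcal C$ to a formula of $\mathcal{RC}$.*
3. *For some $d$, $\varphi$ has the same truth value at all states of all $d$-balanced frames in $\mathcal C$.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 6. Assume (3), with truth value $t\in\{\top,\bot\}$. By Theorem 3 and Lemma 5(1), $\varphi$ is equivalent over $\mathcal C$ to $(\mathsf{ext}_d\wedge\mathsf{Tr}(\varphi))\vee(\neg\mathsf{ext}_d\wedge t)$. ∎

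In particular, the inclusion in Theorem 1 is strict, and the hypothesis on degrees in Theorem 3 cannot be omitted.

**Corollary 2.** *No formula of $\mathcal{RC}$ is equivalent to ${\downarrow}n.\Diamond\Diamond n$ over the finite irreflexive frames.*

*Proof.* Arrange $s$ disjoint sets of $d+2$ states in a cycle, with all edges from each set to the next. For $s=2$ and $s=3$ the frame is irreflexive and $d$-balanced. The formula is true everywhere in the first frame and nowhere in the second. Apply Theorem 4. ∎

For classes closed under deleting edges, we get a criterion for the whole language.

**Theorem 5.** *Let $\mathcal C$ be a uniform class closed under deleting arbitrary sets of proper edges. The following are equivalent.*

1. *$\mathcal{SB}\equiv_{\mathcal C}\mathcal{HL}(\mathsf E,\downarrow)$.*
2. *$\mathcal{RC}\equiv_{\mathcal C}\mathcal{HL}(\mathsf E,\downarrow)$.*
3. *${\downarrow}n.\mathsf E(\neg n\wedge\Diamond n)$ is equivalent over $\mathcal C$ to a formula of $\mathcal{RC}$.*
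4. *There is $d$ such that every frame in $\mathcal C$ has a state $u$ with $\mathrm{out}(u)\le d$.*

*Proof.* Theorem 3 shows that (4) implies (1), and Theorem 1 that (1) implies (2). Clearly (2) implies (3).

Suppose that (4) fails, and fix $d$. Choose a frame in $\mathcal C$ with $\mathrm{out}(u)\ge2d+4$ for all $u$. Keep exactly $d+2$ proper edges leaving each state, and call the result $\mathcal F$. Then $\mathrm{co}(u)\ge d+2$ for all $u$. Pick a state $w$ with a proper predecessor in $\mathcal F$, and obtain $\mathcal F'$ by deleting all proper edges into $w$. Both frames are in $\mathcal C$ and are $d$-balanced. The formula in (3) holds at $w$ in $\mathcal F$ and fails at $w$ in $\mathcal F'$. Since $d$ was arbitrary, (3) fails by Theorem 4. ∎

Finally, we show that the hypothesis on loops cannot be omitted either. We use an amalgamation construction in the style of Fraïssé (see [13]), in which any finite pattern that could serve as a mark is already present.

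**Theorem 6.** *There is a frame with a $0$-extreme state over which ${\downarrow}n.\Diamond n$ is not equivalent to any formula of $\mathcal{RC}$.*

*Proof.* Consider frames whose states are labelled *thin* or *thick*. Formulas do not see these labels. A set is *closed* if it contains all successors of its thin members. A labelled frame $\mathcal G$ is *generic* if:

- **(a)** every finite set is contained in a finite closed set;
- **(b)** if $X$ is finite and closed, and a finite labelled frame $Y$ contains $\mathcal G|X$ as a closed induced subframe, then the identity on $X$ extends to an isomorphism from $Y$ onto a closed induced subframe of $\mathcal G$.

To obtain a generic frame, build a chain of finite frames. At each step, glue a copy of some $Y$ to the current frame along a closed set $X$, with no further edges. Both the old frame and the copy of $Y$ are closed in the result. There are countably many requirements up to isomorphism, so we can treat them all and take the union.

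Flipping a pair preserves genericity. For (a), choose a closed set that contains both components of the pair. For (b), enlarge $X$ to such a finite set $X_0$ and glue $Y$ to $X_0$ along $X$. Then undo the flip, embed over $X_0$ using (b) for the old frame, and redo the flip.

For generic frames, write $(\mathcal G,u)\sim(\mathcal G',u')$ if there is a label-preserving bijection $f$ between finite closed sets such that $f(u)=u'$ and $f$ preserves the status of every pair with a thin component. This relation is symmetric.

Such an $f$ extends to any finitely many further states. Indeed, enlarge its domain to a finite closed set by (a), and take a copy of the induced subframe. In the copy, change the pairs of thick states inside the old domain to agree with their images. Then apply (b) in $\mathcal G'$.

We claim that every move from $(\mathcal G,u)$ can be matched from $(\mathcal G',u')$, with the same modality, so that $\sim$ is preserved. Let the move select the pair $(a,b)$. An update consists of at most two flips, so the frames stay generic.

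- If $a$ or $b$ is thin, extend $f$ to both and select $(f(a),f(b))$. The extended map is a witness after the update.
- If both are thick and the modality is global, select a pair of thick states of $\mathcal G'$ with the same status. One exists by (b), and $f$ remains a witness.
- If both are thick and the modality is local, then $a=u$ and $u'$ is thick. By (b), there is a thick $b'$ such that $(u',b')$ has the status of $(u,b)$. Select it. The map $b\mapsto b'$ between singletons is a new witness.

By induction, related pointed frames satisfy the same formulas of $\mathcal{RC}$ under the empty valuation. By (b), a generic frame has a thin state without successors, a thick state with a loop, and a thick state without one. The first is $0$-extreme. The other two are related by $\sim$ and disagree on ${\downarrow}n.\Diamond n$. ∎

## 8 Final Remarks

We have shown that sabotage and bridge recover the binder and the global modality on reflexive frames, and on irreflexive frames, that have one state of bounded out-degree or co-degree. On these frames swap adds no expressive power. For uniform classes closed under deleting proper edges, bounded minimum out-degree is also necessary for capturing $\mathcal{HL}(\mathsf E,\downarrow)$.

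Three questions remain open. First, Theorem 4 covers only letter-free formulas. In a balanced frame, a state may still have few successors that satisfy $p$, so a description of all expressible formulas must take the valuation into account. Second, Theorem 6 uses states of infinite out-degree, and we do not know whether the hypothesis on loops is needed when all out-degrees are bounded. Third, our translation uses both the local and the global versions of sabotage and bridge, and we have not determined whether two of these four operators suffice.
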